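\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{condition}{Condition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\ttil}{\widetilde{\theta}}
\newcommand{\jhat}{\widehat{\jmath}}

\title{The exact price of turning a rate in probability into a rate for Ces\`aro means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online estimators need the average of past estimation errors to be small, whereas learning algorithms often come only with a rate in probability for the current error. We determine what it costs to obtain the first guarantee from the second when the estimator may be replaced by any other. For i.i.d.\ data, a known rate costs nothing, and a rate $r(n)$ known only to exceed $\rho(n)$ costs a factor $\log\log\{r(n)/\rho(n)\}$ in sample size. One procedure achieves this for every estimator whose error is a known or estimable bounded distance, and no estimator can do better in general. For arbitrarily dependent data, we give a necessary and sufficient condition for a given price to be attainable. In particular, a known rate can always be preserved if and only if the probability of exceeding it is $o(1/\log\log n)$. For an unknown polynomial rate the threshold is $o(1/\log n)$. It follows from the i.i.d.\ result that online one-step estimators with bounded scores can be made asymptotically linear under the conditions used for cross-fitted estimators.
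\end{abstract}

\section{Introduction}

For $\beta\in(0,1)$, a deterministic sequence of order $n^{-\beta}$ has Ces\`aro means of the same order. \citet{blv} showed that this fails in probability, even for random variables with values in $[0,1]$:
\[
X_n=o_p(n^{-\beta})\quad\not\Longrightarrow\quad \bar X_n:=\frac1n\sum_{i=1}^nX_i=O_p(n^{-\beta}).
\]
They also showed that rates in mean, almost sure rates and exponential tail bounds do pass to $\bar X_n$.

In their applications, $X_n$ is the error of an estimator, and a statistician is free to use a different estimator. Their counterexample therefore leaves open whether online methods really need stronger assumptions on the statistical problem than batch methods do. We settle this by answering three questions.

\begin{question}\label{q1}
Is there an i.i.d.\ model in which some estimator attains given rates in probability, yet no estimator attains them in Ces\`aro mean?
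\end{question}
\begin{question}\label{q2}
With i.i.d.\ data, what is the best Ces\`aro rate that can be guaranteed from a rate in probability?
\end{question}
\begin{question}\label{q3}
What can be guaranteed when the data are arbitrarily dependent?
\end{question}

The questions matter because cross-fitted estimators require only rates in probability \citep{dml}. Their sequential counterparts have been analysed under conditions on Ces\`aro means \citep{lv} or under almost sure rates \citep{ws,dalal}.

Section~\ref{s:lower} answers Question~\ref{q1} with a quantitative lower bound. Section~\ref{s:upper} answers Question~\ref{q2} with a procedure that matches this bound. Section~\ref{s:dep} answers Question~\ref{q3}. For a rate $n^{-\beta}$ the results read as follows, where $\delta_n$ bounds $\pr(X_n>n^{-\beta})$. Each entry is a worst case over models.
\begin{center}
\begin{tabular}{l|cc}
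 & $\beta$ known & $\beta$ unknown\\ \hline
i.i.d.: best Ces\`aro rate & $n^{-\beta}$ & $(n/\log\log n)^{-\beta}$\\[2pt]
dependent: $A_nn^{-\beta}$ attainable iff & $\delta_n\log\frac{\log n}{\log A_n}\to0$ & $\delta_n\frac{\log n}{\log A_n}\to0$
\end{tabular}
\end{center}

Our procedures combine metric medians \citep{ny,hs}, the selection method of \citet{lepski}, and the usual device of refitting at powers of two. The closest construction is that of \citet{dllo}, who combine medians over different numbers of blocks to estimate a mean at all confidence levels at once. Their method would also handle a known rate and a known distance with i.i.d.\ data. The new elements here are doubly exponential thresholds that adapt to the rate, the matching lower bound, and the law for dependent data.

Related prices are known for other guarantees. Adaptation in mean can cost a logarithm \citep{lepski}. An iterated logarithm arises at a fixed sample size when one adapts over many scales \citep{spok,ch}, and our lower bound borrows the mixture over scales used in adaptive testing. It also arises in time-uniform estimation, even when the rate is known \citep{kg,dh}. The price found here behaves differently. It vanishes for a known rate, and it is already present with two candidate rates between which adaptation at a fixed sample size is free.

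We use the following notation. The observations $Z_1,Z_2,\ldots$ are governed by some $P$ in a model $\mathcal P$. Each $P$ comes with a target $\theta_P$ in a measurable space $\Theta$ and a measurable pseudometric $d_P\le1$ on $\Theta$. The loss of $\theta$ is $L(\theta):=d_P(\theta,\theta_P)$. For an estimator $\that_n=\that_n(Z_1,\ldots,Z_n)$, we write $X_n(\that):=L(\that_n)$, and $\bar X_n(\that)$ for the Ces\`aro mean. A \emph{rate} is a positive function $r$ on $(0,\infty)$ such that, for some $0<a\le b<1$,
\begin{equation}\label{e:rate}
m^ar(x)\le r(x/m)\le m^br(x)\qquad(x>0,\ m\ge1).
\end{equation}
Up to constants, this covers $n^{-\beta}(\log n)^\gamma$ for $\beta\in(0,1)$ and real $\gamma$. We write $\rho\le r$ if this inequality holds on $[1,\infty)$. When both are rates, we take $a$ and $b$ valid for both. Put
\[
\Lambda_n:=\frac{r(n)}{\rho(n)},\qquad \LL(y):=\log(e+\log y),\qquad \ell_n:=\LL(\Lambda_n),\qquad r^*(n):=r(n/\ell_n).
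\]
For $y,z\ge1$,
\begin{equation}\label{e:LL}
\LL(yz)\le \LL(y)+\log(1+\log z)\le(1+\log z)\LL(y)\le z\,\LL(y).
\end{equation}
For $m\le n$, we have $\Lambda_m\le(n/m)\Lambda_n$ if $\rho$ is nonincreasing, and $\Lambda_n\le(n/m)\Lambda_m$ if $\rho$ is a rate. \emph{Epoch} $k$ is the set $\{2^k,\ldots,2^{k+1}-1\}$. If $\ttil$ is constant on epochs and $n$ lies in epoch $K$, then
\begin{equation}\label{e:epoch}
\bar X_n(\ttil)\le\sum_{i=0}^K2^{-i}X_{2^{K-i}}(\ttil).
\end{equation}

\section{Motivating examples}\label{s:ex}

The two examples of \citet{blv} have a common form. The data are i.i.d., each $\theta$ defines a score $\phi_\theta$ with values in $[0,1]$, and the parameter is $\psi:=P\phi_{\theta_P}$, where $Pf:=\int f\,dP$. The online estimator $\widehat\psi_n(\that):=n^{-1}\sum_{i=1}^n\phi_{\that_i}(Z_{i+1})$ satisfies
\begin{equation}\label{e:dec}
\widehat\psi_n(\that)-\psi=\frac1n\sum_{i=1}^n\{\phi_{\that_i}(Z_{i+1})-P\phi_{\that_i}\}+\frac1n\sum_{i=1}^n(P\phi_{\that_i}-\psi).
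\end{equation}
The first term is an average of martingale differences. With $d_P(\theta,\theta'):=|P\phi_\theta-P\phi_{\theta'}|$, the second is at most $\bar X_n(\that)$ in absolute value.

\subsection{The Bayes risk}\label{s:bayes}

Let $Z=(W,Y)$ with a binary label $Y$, let $\theta$ be a classifier, and let $\phi_\theta(Z)$ indicate that $\theta(W)\ne Y$. If $\theta_P$ is a Bayes classifier, then $\psi$ is the Bayes risk and $X_n(\that)$ is the excess risk.

\subsection{A mean with missing outcomes}\label{s:mar}

Let $Z=(W,\Delta,\Delta Y)$, where $Y$ and $\Delta$ are binary and independent given $W$. Let $\theta=(g,Q)$ be a guess of $g_P(w):=\pr(\Delta=1\mid W=w)$ and $Q_P(w):=E(Y\mid W=w)$, with $g,g_P\in[c,1]$ for some $c>0$ and $Q\in[0,1]$. The score $\phi_\theta(Z):=Q(W)+\Delta\{Y-Q(W)\}/g(W)$ is bounded, so it has the form above after an affine rescaling. Here $\psi=E(Y)$ and $|P\phi_\theta-\psi|\le c^{-1}\|g-g_P\|_2\|Q-Q_P\|_2$, with norms in $L^2(P)$.

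\section{A model where rates are attainable in probability, yet not in Ces\`aro mean}\label{s:lower}

The following theorem concerns all estimators in a fixed model. Taking $s_n=r(n)$ answers Question~\ref{q1}.

\begin{theorem}\label{t:lower}
Let $\rho\le r$ be rates with $\Lambda_n\to\infty$, and let $0<s_n=o\{r^*(n)\}$. There are an i.i.d.\ model $\mathcal P$, a submodel $\mathcal P_0$ and a parameter in $[0,1]$ such that, under absolute error loss:
\begin{enumerate}
\item[(i)] some estimator has $X_n=O_p\{r(n)\}$ for every $P\in\mathcal P$, and $\pr(X_n=0)\to1$ for every $P\in\mathcal P_0$;
\item[(ii)] any estimator that has $\bar X_n=O_p(s_n)$ for every $P\in\mathcal P$ satisfies, for some $P\in\mathcal P_0$,
\[
\limsup_{n\to\infty}\pr\{\bar X_n\ge\Lambda_n^{1/2}\rho(n)/4\}\ge1/2 .
\]
In particular, $\bar X_n/\rho(n)$ is not tight under this $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
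Write $l_k:=\ell_{2^k}$. Then $l_k\to\infty$, $l_k=O(\log k)$, and $l_{k+1}\le l_k+1$ by \eqref{e:LL}. Choose a positive nondecreasing sequence $\lambda_k\to\infty$ with $\lambda_k\le l_k$ and $\lambda_ks_{2^k}/r^*(2^k)\to0$. Put
\[
h_k:=2^k\lambda_k/l_k,\qquad D_k:=r(h_k),\qquad w_k:=\tfrac38\,l_k2^{-k}.
\]
For large $k$ we have $\lambda_k\ge1$ and $h_{k+1}\ge3h_k/2$. By \eqref{e:rate},
\begin{equation}\label{e:D}
D_k\ge r(2^k),\qquad s_{2^k}/D_k\to0,\qquad D_{k+1}\le(2/3)^aD_k .
\end{equation}
Fix $k_0\ge1$ so large that these inequalities and $w_k\le D_k$ hold for $k\ge k_0$, and that $\sum_{k\ge k_0}D_k\le1$.

The model is one of missing outcomes, with response probabilities that are not bounded away from zero. It is indexed by binary sequences $\omega=(\omega_k)_{k\ge k_0}$. Under $P_\omega$, the covariate $W$ equals $k\ge k_0$ with probability $D_k$, and equals $0$ otherwise. Given $W=k\ge k_0$, the variables $\Delta$ and $Y$ are independent Bernoulli with means $w_k/D_k$ and $1/4+\omega_k/2$. Given $W=0$, set $\Delta=1$ and $Y=0$. We observe $(W,\Delta,\Delta Y)$ and estimate
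\[
\psi(\omega):=E(Y)=\sum_{k\ge k_0}D_k(1/4+\omega_k/2).
\]
The submodel $\mathcal P_0$ corresponds to sequences with finitely many ones.

We first prove (i). Let $k(n)$ be the largest $k$ with $h_k\le n$. For $k\le k(n)$, estimate $\omega_k$ by a majority vote of the observed outcomes in stratum $k$. Estimate the other coordinates by zero, and plug the result into $\psi$. Let $\xi_i$ be $1$ if observation $i$ casts a wrong vote in stratum $k$, $-1$ if it casts a right vote, and $0$ otherwise. The vote errs with probability at most
\[
\pr\Big(\sum_{i\le n}\xi_i\ge0\Big)\le\{E(3^{\xi_1/2})\}^n=\{1-(1-\sqrt3/2)w_k\}^n\le e^{-nw_k/8}.
\]
Since $nw_k=\frac38\lambda_kn/h_k$, the probability that some vote errs is at most
\[
\sum_{k=k_0}^{k(n)}\exp\big\{-\tfrac3{64}\lambda_k(3/2)^{k(n)-k}\big\},
\]
which tends to zero by dominated convergence. If no vote errs, then $X_n\le\sum_{k>k(n)}D_k\omega_k$. This is $O\{r(n)\}$ by \eqref{e:D}, and it is eventually zero on $\mathcal P_0$.

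We now prove (ii). In the product topology, $\psi$ is continuous and $\omega\mapsto P_\omega$ is continuous in total variation. Hence $\omega\mapsto\pr_\omega(\bar X_n>x)$ is lower semicontinuous, and the sets
\[
F_M:=\{\omega:\pr_\omega(\bar X_n>Ms_n)\le1/2\text{ for all }n\},\qquad M=1,2,\ldots,
\]
are closed. By hypothesis they cover the space, so by Baire's theorem some $F_M$ contains a cylinder. It therefore contains a sequence $\omega^0$ with finitely many ones and, for all large $k$, the sequence $\omega^k$ obtained by switching coordinate $k$ of $\omega^0$ to one.

We have $\psi(\omega^k)-\psi(\omega^0)=D_k/2$, and $Ms_{2^k}\le D_k/4$ for large $k$. Thus the event
\[
G_k:=\Big\{2^{-k}\sum_{i\le2^k}|\that_i-\psi(\omega^0)|\ge D_k/4\Big\}
\]
has probability at least $1/2$ under $\omega^k$. From now on we work under $\omega^0$. The likelihood ratio of $\omega^k$ to $\omega^0$ for one observation is $1+f_k$, where $E(f_k)=0$, $E(f_k^2)=4w_k/3$, and $f_k$ vanishes unless $W=k$. Let $R_k:=\prod_{i\le2^k}\{1+f_k(Z_i)\}$. As $f_kf_{k'}=0$ for $k\ne k'$, the $R_k$ are uncorrelated. They have mean one, and
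\[
\var(R_k)\le\exp(l_k/2)=(e+\log\Lambda_{2^k})^{1/2}.
\]
Let $n=2^K$ and $u:=\lfloor\frac12\log_2\Lambda_n\rfloor$, so that $u\to\infty$ and $u\le K/2+O(1)$. Let $\bar R$ be the average of the $R_k$, and $G$ the union of the $G_k$, over $K-u<k\le K$. For these $k$ we have $\Lambda_{2^k}\le2^u\Lambda_n$, so $\var(\bar R)=O(u^{-1/2})$. Because $G_k$ depends only on the first $2^k$ observations,
\[
1/2\le E(\bar R\,1_G)\le\pr(G)+\var(\bar R)^{1/2}=\pr(G)+o(1).
\]
On $G$, \eqref{e:D} gives $\bar X_n\ge2^{-u}r(n)/4\ge\Lambda_n^{1/2}\rho(n)/4$.
\end{proof}

The proof shows where the iterated logarithm comes from. An error of size $r$ that lasts for one epoch keeps the Ces\`aro mean above $\rho$ for a number of epochs of order $\log\Lambda_n$. Avoiding such errors in that many epochs takes $\log\log\Lambda_n$ times more data than avoiding them in one.

\section{Independent observations}\label{s:upper}

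Suppose that the observations are i.i.d. Fix a positive nonincreasing function $\rho$, which is the fastest rate that we wish to preserve. We need to be able to compare two estimates.

\begin{condition}\label{c:d}
Either $d_P$ does not depend on $P$, in which case we set $\widehat d=d_P$; or $\rho(x)\ge x^{-1/2}$ for $x\ge1$, and from any $m$ observations one can compute $\widehat d\ge0$ such that
\[
\pr\{|\widehat d(\theta,\theta')-d_P(\theta,\theta')|>x\}\le2\exp(-mx^2/2)\qquad(\theta,\theta'\in\Theta,\ x>0).
\]
\end{condition}

In Section~\ref{s:ex}, the second alternative holds with $\rho(x)=x^{-1/2}$ and the empirical version of $d_P$, by Hoeffding's inequality.

We use the following \emph{selection rule}. Its input consists of finite lists $\mathcal C_j$ of estimates and thresholds $t_j$, indexed by a finite interval of nonnegative integers called levels. The radius of a member $\theta$ of a list is the least $s$ such that $\widehat d(\theta,\theta')\le s$ for more than half of its members $\theta'$. Let $c_j$ be the first member of $\mathcal C_j$ of least radius. Let $\jhat$ be the least level such that $\widehat d(c_{\jhat},c_i)\le t_i$ for all levels $i>\jhat$. The rule returns $c_{\jhat}$.

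Given an estimator $\that$, define $\ttil$ as follows. Set $\ttil_1=\that_1$. At $n=2^k\ge2$, compute $\widehat d$ from the second half of the sample. For $j=0,\ldots,k-1$, split the first half into $2^j$ equal blocks, and let $\mathcal C_j$ list the results of applying $\that$ to each block. Apply the selection rule with
\[
t_j:=\rho(n)\exp\{\exp(2^j)\},
\]
and use its output throughout epoch $k$. The construction depends on $\rho$, but not on the actual rate of $\that$.

\begin{theorem}\label{t:upper}
Under Condition~\ref{c:d}, the following hold for every $P$.
\begin{enumerate}
\item[(i)] For every rate $r\ge\rho$, if $X_n(\that)=O_p\{r(n)\}$, then $\bar X_n(\ttil)=O_p\{r^*(n)\}$.
\item[(ii)] If $\rho$ is a rate and $X_n(\that)=o_p\{\rho(n)\}$, then $\bar X_n(\ttil)=o_p\{\rho(n)\}$. In this case, for any measurable real function $f$, $f(\that_n)=o_p(1)$ implies $f(\ttil_n)=o_p(1)$.
\end{enumerate}
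\end{theorem}

The proof is given at the end of the section. When $r=\rho$ we have $r^*=\rho$, so nothing is lost. By Theorem~\ref{t:lower}, no procedure with that property can replace $r^*$ by a sequence of smaller order when $\Lambda_n\to\infty$. An unknown logarithmic factor in the rate thus costs $\log\log\log n$ in sample size. For a known distance, the choice $\rho(x)=1/x$ turns $n^{-\beta}$ into $(n/\log\log n)^{-\beta}$ for all $\beta\in(0,1)$ at once.

\begin{corollary}\label{c:online}
In the setting of Section~\ref{s:ex}, suppose that $P\phi_{\that_n}-\psi=o_p(n^{-1/2})$, and construct $\ttil$ with $\rho(x)=x^{-1/2}$. If the variance of $\phi_{\that_n}$ under $P$ converges in probability to a constant $\sigma^2$, then $n^{1/2}\{\widehat\psi_n(\ttil)-\psi\}$ converges in law to $N(0,\sigma^2)$. If $\|\phi_{\that_n}-\phi_{\theta_P}\|_2=o_p(1)$, then
\[
\widehat\psi_n(\ttil)=\frac1n\sum_{i=1}^n\phi_{\theta_P}(Z_{i+1})+o_p(n^{-1/2}).
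\]
\end{corollary}

\begin{proof}
Apply \eqref{e:dec} to $\ttil$. By Theorem~\ref{t:upper}(ii), the second term is $o_p(n^{-1/2})$, and the assumed convergences also hold for $\ttil$. By boundedness they hold in mean. The first claim now follows from the central limit theorem for bounded martingale differences whose averaged conditional variances converge in probability. For the second, the difference between the first term of \eqref{e:dec} and $n^{-1}\sum_i\{\phi_{\theta_P}(Z_{i+1})-\psi\}$ has second moment at most $n^{-2}\sum_iE\|\phi_{\ttil_i}-\phi_{\theta_P}\|_2^2=o(1/n)$.
\end{proof}

In Section~\ref{s:bayes}, an excess risk of $o_p(n^{-1/2})$ is therefore enough, and $\sigma^2=\psi(1-\psi)$. In Section~\ref{s:mar}, it is enough that both nuisance estimators are consistent in $L^2(P)$ and that the product of their errors is $o_p(n^{-1/2})$. Their individual rates need not be known.

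\begin{remark}\normalfont
Theorem~\ref{t:upper} cannot be obtained by first upgrading to rates in mean or almost sure rates. In the model of Theorem~\ref{t:lower}, it gives Ces\`aro rates $\rho$ on $\mathcal P_0$ and $r^*$ on $\mathcal P$. Consider any estimator with $X_n=O_p\{r^*(n)\}$ on $\mathcal P$, and put $n_k:=\lceil2^kl_k^2\rceil$, so that $r^*(n_k)=o(D_k)$. The same category argument gives $\omega^0$ such that $G_k':=\{|\that_{n_k}-\psi(\omega^0)|\ge D_k/4\}$ has probability at least $1/2$ under $\omega^k$ for large $k$. The likelihood ratio for $n_k$ observations has second moment at most $\exp(l_k^3)$. By the Cauchy--Schwarz inequality, $\pr_{\omega^0}(G_k')\ge\exp(-l_k^3)/4=\Lambda_{2^k}^{-o(1)}$, so $E(X_n)$ is not $O\{\rho(n)\}$ at $\omega^0$. If $\Lambda_n=O(\log n)$, then $\exp(l_k^3)=k^{o(1)}$, and averaging the likelihood ratios over $K<k\le2K$ shows that $G_k'$ occurs infinitely often with probability at least $1/2$. So $X_n$ is not almost surely $O\{\rho(n)\}$ either.
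\end{remark}

The proof of Theorem~\ref{t:upper} uses a deterministic property of the selection rule. Given a nondecreasing sequence $(x_i)_{i\ge0}$, call level $i$ \emph{sound} if more than half of the members of $\mathcal C_i$ have loss at most $x_i$, and $|\widehat d-d_P|\le x_i$ for all pairs of estimates from levels up to $i$.

\begin{lemma}\label{l:sel}
Let $j$ be a level and let $j'\ge j$ be an integer. Suppose that all levels $i\ge j$ are sound, and that $t_i\ge11x_i$ for all levels $i>j'$. Then $\jhat\le j'$. The loss of the output is at most $5x_{j'}$ if $\jhat\ge j$, and at most $t_j+6x_j$ otherwise.
\end{lemma}

\begin{proof}
At a sound level $i$, a member with loss at most $x_i$ has radius at most $3x_i$. The same is then true of $c_i$. Two majorities intersect, so $\widehat d(c_i,\theta)\le3x_i$ for some member $\theta$ with $L(\theta)\le x_i$. Hence $L(c_i)\le5x_i$. For every level $i>j'$ we get $\widehat d(c_{j'},c_i)\le11x_i\le t_i$, so $\jhat\le j'$. If $\jhat\ge j$, then level $\jhat$ is sound and the loss is at most $5x_{j'}$. Otherwise $\widehat d(c_{\jhat},c_j)\le t_j$, and the loss is at most $t_j+x_j+5x_j$.
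\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Put $U_k:=X_{2^k}(\ttil)/r^*(2^k)$. We first show that there is a constant $C$, which may depend on $P$, $r$ and $\that$, such that
\begin{equation}\label{e:tail}
\pr(U_k>Cy)\le(e+\log y)^{-3}\qquad(k\ge0,\ y\ge1).
\end{equation}
Given $\varepsilon>0$, every large enough $M\ge1/r(1)$ satisfies $\pr\{X_m(\that)>Mr(2m)\}\le\varepsilon$ for all $m$. Let $n=2^k$ and $x_i:=Mr(n/2^i)$. The blocks at level $i$ are independent and have size $n/2^{i+1}$. There are at most $4^{i+1}$ pairs from levels up to $i$, and $\widehat d$ is independent of them. By Condition~\ref{c:d}, level $i$ fails to be sound with probability at most
\[
(2\varepsilon^{1/2})^{2^i}+2\cdot4^{i+1}\exp(-M^22^i/4).
\]
We can therefore fix $\varepsilon$ and $M$ so that, for all $k$ and $j$,
\begin{equation}\label{e:sound}
\pr(\text{some level }i\ge j\text{ is not sound})\le\exp(-6\cdot2^j).
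\end{equation}
Fix also $j_0\ge1$ such that $\exp\{\exp(2^i)/2\}\ge11M2^i$ for all $i>j_0$.

Given $y\ge1$, let $v:=\LL\{yr^*(n)/\rho(n)\}$, $j:=\lfloor\log_2v\rfloor$ and $j':=j+j_0$. Since $\ell_n\le\Lambda_n$, we have $1\le r^*(n)/\rho(n)\le\Lambda_n^2$. As $\LL(\Lambda_n^2)\le2\ell_n$, \eqref{e:LL} gives $\LL(y)\le v\le2y\ell_n$. Consequently
\[
t_j\le e^eyr^*(n)<t_{j+1},\qquad x_{j'}\le M2^{j_0+1}yr^*(n).
\]
For $i>j'$ we have $i\ge j+2$ and $i>j_0$, so
\[
t_i\ge t_{j+1}\exp\{\exp(2^i)/2\}\ge11M2^ir(n)\ge11x_i.
\]
Let $C:=e^e+12M2^{j_0}$. If $j\ge k$, then $x_{j'}\ge Mr(1)\ge1$, and $U_k\le Cy$ because the loss is at most one. If $j<k$, Lemma~\ref{l:sel} gives $U_k\le Cy$ outside the event in \eqref{e:sound}. That event has probability at most $e^{-3v}\le(e+\log y)^{-3}$, which proves \eqref{e:tail}. The same argument gives, for $k\ge1$,
\begin{equation}\label{e:level}
\pr(\jhat>j')\le(e+\log y)^{-3}.
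\end{equation}

Now let $n$ be any integer in epoch $K$, and let $0\le i\le K$. Since $\Lambda_{2^{K-i}}\le2^{i+1}\Lambda_n$, \eqref{e:LL} gives $\ell_{2^{K-i}}\le(i+2)\ell_n$. Hence $r^*(2^{K-i})\le2(i+2)2^{bi}r^*(n)$. With $\gamma:=(1-b)/2$, \eqref{e:epoch} yields
\begin{equation}\label{e:sum}
\frac{\bar X_n(\ttil)}{r^*(n)}\le\sum_{i=0}^K2(i+2)2^{-2\gamma i}U_{K-i}.
\end{equation}
Apply \eqref{e:tail} to $U_{K-i}$ with $y2^{\gamma i}$ in place of $y$. For any $I\ge0$, the terms of \eqref{e:sum} with $i\ge I$ sum to at most
\begin{equation}\label{e:rest}
2Cy\sum_{i\ge I}(i+2)2^{-\gamma i},\quad\text{except with probability at most}\quad\sum_{i\ge I}(e+\log y+\gamma i\log2)^{-3}.
\end{equation}
Taking $I=0$ and $y$ large proves (i).

For (ii), take $r=\rho$. Then $j'$ depends on $y$ but not on $k$, so $\jhat$ is tight by \eqref{e:level}. With probability arbitrarily close to one, $\ttil_{2^k}$ is thus among a bounded number of estimates, each distributed as $\that_{2^{k-1-i}}$ for a bounded $i$. This proves the claim about $f$, and shows that $U_k=o_p(1)$. For fixed $I$, the terms of \eqref{e:sum} with $i<I$ are therefore $o_p(1)$. The others are controlled by \eqref{e:rest} with $y=1$ and $I$ large.
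\end{proof}

\section{Dependent observations}\label{s:dep}

We now allow arbitrary dependence, and assume that $d_P=d$ is known. Splitting the sample no longer produces independent estimates, so the probability with which the given rate fails becomes important. Fix a positive nonincreasing sequence $\delta_n\to0$. We say that $(\that_n)$ \emph{has guarantee} $q$ if
\[
\pr\{X_n(\that)>q(n)\}\le\delta_n\quad\text{for all large }n.
\]
A \emph{conversion} is a sequence of measurable maps $F_n$, producing $\ttil_n=F_n(\that_1,\ldots,\that_n)$.

\begin{theorem}\label{t:dep}
Let $\rho\le r$ be rates, and let $(A_n)_{n\ge2}$ be nondecreasing with $2\le A_n\le n$. Suppose that $\delta_n=O(\delta_{n^2})$ and $\log A_{n^2}=O(\log A_n)$. Consider the condition
\begin{equation}\label{e:iff}
\delta_n\left\{\frac{\log\Lambda_n}{\log A_n}+\log\frac{\log n}{\log A_n}\right\}\to0 .
\end{equation}
\begin{enumerate}
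\item[(i)] If \eqref{e:iff} holds, there is a conversion such that $\bar X_n(\ttil)=O_p\{A_nq(n)\}$ for every rate $q$ with $\rho\le q\le r$ and every sequence with guarantee $q$.
\item[(ii)] Suppose that \eqref{e:iff} fails and that $\Theta=[0,1]$ with its usual distance. For every conversion, there are $q\in\{\rho,r\}$, a target, and a sequence with guarantee $q$, such that $\bar X_n(\ttil)/\{A_nq(n)\}$ is not tight.
\end{enumerate}
\end{theorem}

In (ii) the observations may be taken to be the estimates themselves, so the obstruction applies to all estimators. Taking $A_n=2$ shows that a known rate can be preserved if and only if $\delta_n\log\log n\to0$, and an unknown polynomial rate if and only if $\delta_n\log n\to0$. A loss of order $n^\epsilon$ is attainable for every $\epsilon>0$. No prescribed loss $n^{o(1)}$ is attainable for all null sequences $\delta_n$, even when the rate is known. This contrasts with Theorem~\ref{t:upper}, where a known rate is always preserved.

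\begin{proof}[Proof of (i)]
Set $\ttil_1=\that_1$. For epoch $k\ge1$, let $J_k:=\lfloor\frac12\log_2A_{2^k}\rfloor$, and use the output of the selection rule with $\widehat d=d$ and
\[
\mathcal C_j:=(\that_{2^{k-j}},\that_{2^{k-j+1}},\ldots,\that_{2^k}),\qquad t_j:=11r(2^{k-j}),\qquad J_k\le j\le k/2.
\]
We apply Lemma~\ref{l:sel} with $x_j:=q(2^{k-j})$, so that $t_j\ge11x_j$ at every level.

Let $n$ be large and lie in epoch $K$. Put $c:=1-b$ and $\eta:=c/16$. Epochs $k<cK$ contribute at most $2^{1-bK}=O\{\rho(n)\}$ to \eqref{e:epoch}. The other epochs use only estimates $\that_{2^h}$ with $cK/2\le h\le K$. Call such an index $h$ bad if $X_{2^h}(\that)>q(2^h)$, and let $N(j)$ count the bad indices with $h\ge K-j$. By the assumptions on $\delta_{n^2}$ and $A_{n^2}$, each index is bad with probability $O(\delta_n)$, uniformly, and there is a constant $c_1>0$ such that $J_k+1\ge c_1\log A_n$ for $k\ge cK$. Define
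\[
H:=\lceil(2/c)\log_2(\Lambda_nA_n)\rceil,\qquad
\mathcal E:=\{N(2H)<\tfrac12c_1\log A_n\}\cap\{N(j)\le\eta j\text{ for all }j\ge H\}.
\]
By Markov's inequality, the first event fails with probability $O(\delta_nH/\log A_n)$. If the second fails, then $N(2^{s+1}H)>\eta2^sH$ for some integer $s\ge0$. For each $s$ this has probability $O(\delta_n)$. Since $N(j)\le K+1$, only $O\{1+\log(\log n/\log A_n)\}$ values of $s$ are possible. Thus $\pr(\mathcal E)\to1$ by \eqref{e:iff}.

Suppose that $\mathcal E$ holds, and consider an epoch $k=K-i\ge cK$. Level $j$ is sound whenever $N(i+j)<(j+1)/2$.

If $i\le H$, every level is sound. Indeed, $N(i+j)\le N(2H)<(J_k+1)/2$ for $j\le H$, and $N(i+j)\le2\eta j$ for $j>H$. The lemma with $j=j'=J_k$ bounds the loss by $5q(2^{k-J_k})\le5A_nq(2^k)$. As $q$ is a rate, these epochs contribute $O\{A_nq(n)\}$ to \eqref{e:epoch}.

If $i>H$, let $j^*:=\max(J_k,\lceil4\eta i\rceil)$, which is at most $k/2$ for large $n$. Every level $j\ge j^*$ is sound, because $N(i+j)\le\eta(i+j)\le j/2$. The lemma with $j=j'=j^*$ bounds the loss by
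\[
17r(2^{K-i-j^*})\le34A_n2^{(b+c/4)i}r(2^K).
\]
These epochs contribute $O\{A_nr(n)2^{-3cH/4}\}=O\{A_n\rho(n)\}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix a conversion and a rate $q_0\in\{\rho,r\}$, to be chosen below. We build the sequence in stages, keeping a deterministic baseline $\mu$ that starts at $0$. Unless stated otherwise, $\that_i$ equals the current baseline.

A stage is specified by an integer $n$, lying in epoch $K$, and disjoint intervals of epochs $I_1,\ldots,I_m\subset[K/2,K)$. Let $k_\nu:=\max I_\nu$, and give $I_\nu$ the height $D_\nu:=q_0(2^{\min I_\nu})/2$. We take $n$ so large that $2^{K/2}$ exceeds the integer of the previous stage, and that each height is at most $1/2$ and at most one eighth of every height of an earlier stage.

For each $\nu$, consider the continuation of the random sequence built so far that equals $\mu$ until $I_\nu$ starts and equals $\mu+D_\nu$ during $I_\nu$. By the triangle inequality, the outputs of the conversion in epoch $k_\nu$ are at average distance at least $D_\nu/2$ from $\mu$ or from $\mu+D_\nu$. There are two possibilities.
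\begin{enumerate}
\item[(a)] For some $\nu$, the average distance from $\mu+D_\nu$ is at least $D_\nu/2$ with probability at least $1/2$. We then use this continuation, and make $\mu+D_\nu$ the baseline from the start of $I_\nu$ onward.
\item[(b)] Otherwise, for every $\nu$, the average distance from $\mu$ is at least $D_\nu/2$ with probability at least $1/2$. Independently of the past, we pick at most one $\nu$, each with probability $\min(\delta_n,1/m)$, and set $\that_i=\mu+D_\nu$ during $I_\nu$. The baseline does not change.
\end{enumerate}
Let the target be the limit of the baselines. All values lie in $[0,1]$. The first change of baseline after time $i$ is at most $q_0(i)/2$, so the baseline at time $i$ is within $q_0(i)$ of the target. The sequence departs from its baseline at time $i$ with probability at most $\delta_i$. Hence it has guarantee $q_0$. If only finitely many stages are of type (a), it also has guarantee $\rho$.

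Later stages move the baseline by at most $D_\nu/7$ in total. Therefore
\begin{equation}\label{e:damage}
\sum_{i\text{ in epoch }k_\nu}X_i(\ttil)\ge2^{k_\nu}D_\nu/4
\end{equation}
holds for the chosen $\nu$ with probability at least $1/2$ in a stage of type (a). In a stage of type (b), it holds for some $\nu$ with probability at least $\min(1,m\delta_n)/2$.

Since \eqref{e:iff} fails, $\delta_n$ times one of the two terms in braces stays above some $\epsilon>0$ along an infinite set of integers. We take the integers $n$ of the stages from this set. The term in question diverges along it, because $\delta_n\to0$.

Suppose first that it is the term $\log(\log n/\log A_n)$. Take $q_0=\rho$, $B:=\lceil2/a\rceil$ and $j_\nu:=B^\nu\lceil(K\log_2A_n)^{1/2}\rceil$ for $\nu\ge0$. Let $m$ be the largest integer with $j_m\le K/2$, and let $I_\nu:=[K-j_\nu,K-j_{\nu-1})$. Then $m\sim\log(\log n/\log A_n)/(2\log B)$, so $m\delta_n$ is bounded away from zero. Inequality \eqref{e:damage} implies
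\[
\bar X_n(\ttil)\ge2^{aj_\nu-j_{\nu-1}-5}\rho(n)\ge2^{j_0-5}\rho(n).
\]
Since $j_0/\log_2A_n\to\infty$, we have $2^{j_0}/A_n\to\infty$. The claim follows with $q=\rho$, whatever the types of the stages.

Suppose now that it is the term $\log\Lambda_n/\log A_n$. Take $q_0=r$. At each stage, let $M$ be one plus the number of earlier stages of type (a), and put
\[
u:=\lfloor\tfrac13\log_2\Lambda_n\rfloor,\qquad w:=\lceil M\log_2A_n\rceil,\qquad m:=\lfloor u/w\rfloor.
\]
Choose $n$ so large that $m\ge1$ and $u\le K/2$, and let the $I_\nu$ be disjoint intervals of $w$ epochs in $[K-u,K)$. In a stage of type (a), \eqref{e:damage} gives, at $n':=2^{k_\nu+1}\le n$,
\[
\frac{\bar X_{n'}(\ttil)}{A_{n'}r(n')}\ge\frac{2^{aw}}{16A_n}\ge\frac{A_n^{aM-1}}{16}.
\]
If there are infinitely many such stages, then $M\to\infty$ and the claim follows with $q=r$. Otherwise $M$ is eventually constant, so $m\delta_n$ is bounded away from zero, and the sequence has guarantee $\rho$. In that case \eqref{e:damage} gives
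\[
\frac{\bar X_n(\ttil)}{A_n\rho(n)}\ge\frac{2^{-u}\Lambda_n}{16A_n}\ge\frac{\Lambda_n^{2/3}}{16A_n}\to\infty,
\]
and the claim follows with $q=\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bibaut et~al.(2020)]{blv}
A.~F. Bibaut, A.~Luedtke and M.~J. van der Laan.
Sufficient and insufficient conditions for the stochastic convergence of Ces\`aro means. arXiv:2009.05974, 2020.

\bibitem[Carmon and Hinder(2024)]{ch}
Y.~Carmon and O.~Hinder.
The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

\bibitem[Chernozhukov et~al.(2018)]{dml}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins.
Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Dalal et~al.(2024)]{dalal}
A.~Dalal, P.~Bl\"obaum, S.~Kasiviswanathan and A.~Ramdas.
Anytime-valid inference for double/debiased machine learning of causal parameters. arXiv:2408.09598, 2024.

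\bibitem[Devroye et~al.(2016)]{dllo}
L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira.
Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44:2695--2725, 2016.

\bibitem[Duchi and Haque(2024)]{dh}
J.~Duchi and S.~Haque.
An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794, 2024.

\bibitem[Hsu and Sabato(2016)]{hs}
D.~Hsu and S.~Sabato.
Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17(18):1--40, 2016.

\bibitem[Kirichenko and Gr\"unwald(2020)]{kg}
A.~Kirichenko and P.~Gr\"unwald.
Minimax rates without the fixed sample size assumption. arXiv:2006.11170, 2020.

\bibitem[Lepskii(1990)]{lepski}
O.~V. Lepskii.
On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466, 1990.

\bibitem[Luedtke and van der Laan(2016)]{lv}
A.~R. Luedtke and M.~J. van der Laan.
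Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44:713--742, 2016.

\bibitem[Nemirovsky and Yudin(1983)]{ny}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Spokoiny(1996)]{spok}
V.~G. Spokoiny.
Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics}, 24:2477--2498, 1996.

\bibitem[Waudby-Smith et~al.(2024)]{ws}
I.~Waudby-Smith, D.~Arbour, R.~Sinha, E.~H. Kennedy and A.~Ramdas.
Time-uniform central limit theory and asymptotic confidence sequences. \emph{Annals of Statistics}, 52:2613--2640, 2024.

\end{thebibliography}
\end{document}
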